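# A Sharp Limit to Marginal Corrections of the Capéraà-Fougères-Genest Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of the Capéraà-Fougères-Genest (CFG) estimator of a bivariate Pickands dependence function $A$ can be reduced by correction terms that involve one margin at a time. The minimum-variance estimator of Segers (2004) uses two such terms, and the rank-based estimator implicitly uses others. We show that, at every bivariate extreme-value copula, every square-integrable marginal correction leaves at least a fraction $1-\pi/4$ of the variance of the optimally weighted CFG estimator. The bound holds for all linear combinations of finitely many values of $\log A$, and over this class the constant is best possible. It covers every sample mean that has finite variance and is unbiased throughout the model. It also bounds the local minimax risk of arbitrary estimators of the CFG functional when the copula may leave the model by order $n^{-1/2}$. For the two terms used by Segers, the corresponding best constant is determined as well; it is approximately $0.724$.

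*Key words:* control variate; copula; Hardy inequality; minimax lower bound; Pickands dependence function
*JEL:* C13, C14
*MSC 2020:* 60E15, 62G32, 62H12

## 1 Introduction

Extreme-value copulas describe the limiting dependence between component-wise maxima. In two dimensions, and after a decreasing transformation to standard exponential margins, they correspond to the laws $P_A$ of pairs $(X,Y)$ with

$$\Pr[X>x,Y>y]=\exp\left\{-(x+y)A\left(\frac{y}{x+y}\right)\right\},\qquad x,y>0. \tag{1}$$

Here $A$, the *Pickands dependence function*, is any convex function on $[0,1]$ with $t\vee(1-t)\le A(t)\le1$ (Pickands 1981).

A standard non-parametric estimator of $A$ is that of Capéraà, Fougères, and Genest (1997). It contains one weight function and uses only the ratios $Y_i/X_i$. Segers (2004) recognized its logarithm as a sample mean with control variate $\log(Y/X)$. He improved it by using $\log X$ and $\log Y$ separately, with adaptively chosen weights. At independence and $t=1/2$, this brings the asymptotic variance down to 79.5% of its former minimum. Gudendorf and Segers (2011) extended the construction to higher dimensions.

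More can be gained. Genest and Segers (2009) showed that replacing the known margins by ranks adds a function of $X$ and a function of $Y$ to the influence function. At independence the result beats the minimum-variance estimator, while their numerical comparisons show that it does not do so in every model. With known margins, any functions of $X$ and of $Y$ may serve as control variates. Bickel, Ritov, and Wellner (1991) characterized the best choice, for general bivariate laws under regularity conditions, as a projection. This projection is rarely explicit, and to our knowledge no bound on the resulting gain was available over the class (1).

The purpose of this paper is to find the exact limit of these improvements. The main result is that marginal corrections can divide the variance by at most $4/(4-\pi)\approx4.66$, whatever the function $A$. No smoothness or absolute continuity is assumed. The factor is approached at independence by linear combinations of values of the rank-based estimator, even when the benchmark is the minimum-variance estimator of Segers. We also show that marginal corrections account for all unbiased sample means with finite variance, derive a minimax version of the bound, and find the largest gain obtainable from $\log X$ and $\log Y$ alone.

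Two limitations should be noted. First, the bounds hold for each single value $A(t)$, but their constants are shown to be optimal only for linear combinations, that is, for covariance matrices. Second, we do not address semi-parametric efficiency within the exact model (1). Estimators built on other transformations, such as those of Bücher, Dette, and Volgushev (2011) and Peng, Qian, and Yang (2013), are in general not marginal corrections of the CFG estimator, and outside the model they estimate different quantities.

Section 2 contains a representation of $P_A$ and the underlying inequality. The estimators are described in Section 3 and the lower bounds are stated in Section 4. The proofs are collected in Section 5.

## 2 Bivariate extreme-value copulas

### 2.1 A representation

Write $D=\log(Y/X)$ and $m(u)=u(1-u)$. For a measurable function $q:(0,1)\to[0,1]$, put

$$\alpha(u)=\int_0^u\frac{q(v)}{1-v}\,dv,\qquad \beta(u)=\int_u^1\frac{q(v)}{v}\,dv,\qquad T=\alpha-\beta,$$

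so that $T'=q/m$ almost everywhere. Let $U$ be uniform on $(0,1)$. Given $U$, let $B$ be a Bernoulli variable with mean $q(U)$. Given $(U,B)$, let $Z$ have the gamma density $z^Be^{-z}$ on $(0,\infty)$.

**Lemma 2.1** *The laws $P_A$ are exactly the laws of the pairs*

$$(X,Y)=\left(Ze^{-\alpha(U)},\,Ze^{-\beta(U)}\right) \tag{2}$$

*as $q$ ranges over the measurable functions from $(0,1)$ to $[0,1]$. In this representation, $D=T(U)$.*

**Comments.** Independence corresponds to $q\equiv1$ and complete dependence to $q\equiv0$. The gamma mixture is due to Ghoudi, Khoudraji, and Rivest (1998). Lemma 2.1 puts it on the quantile scale of $D$, where singular components need no separate treatment.

### 2.2 The ratio and the margins

Let $\mathcal L$ be the space of functions that are square integrable under the standard exponential law, and put

$$\kappa=1-\pi/4=0.2146\ldots$$

The variable $D$ is both a function of the ratio and a sum of functions of the margins. The next theorem says that no other function of the ratio comes close to being such a sum, except through its component along $D$.

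**Theorem 2.2** *For every Pickands dependence function $A$, every $h$ with $\mathrm E[h(D)^2]<\infty$, and all $f_1,f_2\in\mathcal L$,*

$$\operatorname{Var}\{h(D)+f_1(X)+f_2(Y)\}\ \ge\ \kappa\,\min_{p\in\mathbb R}\operatorname{Var}\{h(D)+pD\}. \tag{3}$$

*For $A\equiv1$, the constant $\kappa$ cannot be increased.*

Equivalently, if $h(D)$ is uncorrelated with $D$, then its correlation with any $f_1(X)+f_2(Y)$ is at most $\sqrt\pi/2$.

## 3 Marginal corrections

### 3.1 Estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P_A$, and let $D_i=\log(Y_i/X_i)$. For $0<t<1$, the variable $\xi(t)=\{X/(1-t)\}\wedge(Y/t)$ is exponential with rate $A(t)$. Hence

$$h_t(D):=\log\{(1-t)\vee te^{-D}\}=\log X-\log\xi(t)$$

has mean $\log A(t)$. By a *linear functional* we mean

$$\Lambda(A)=\sum_{j=1}^J\nu_j\log A(t_j),\qquad \nu_j\in\mathbb R,\quad 0<t_j<1,$$

and we write $h_\Lambda=\sum_j\nu_jh_{t_j}$. A *marginally corrected* estimator of $\Lambda(A)$ is one of the form

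$$\frac1n\sum_{i=1}^n\{h_\Lambda(D_i)+f_1(X_i)+f_2(Y_i)\}, \tag{4}$$

where $f_1,f_2\in\mathcal L$ have mean zero. We compare three variances, each depending on $\Lambda$ and $A$:

$$\begin{aligned}
v_1&=\min_{p}\operatorname{Var}\{h_\Lambda(D)+pD\},\\
v_2&=\min_{a,b}\operatorname{Var}\{h_\Lambda(D)+a\log X+b\log Y\},\\
v_\infty&=\inf_{f_1,f_2\in\mathcal L}\operatorname{Var}\{h_\Lambda(D)+f_1(X)+f_2(Y)\}.
\end{aligned}$$

Least-squares coefficients are linear in the response, so weights that are optimal for each $t$ are optimal for each $\Lambda$. By Lemma 4.1 of Segers (2004), $v_1$ is therefore the asymptotic variance obtained from the CFG estimator with optimal weight function. By his Theorem 5.2, $v_2$ is the one obtained from his adaptive estimator, provided $A(1/2)>1/2$. If $A(1/2)=1/2$, all three variances vanish. By the delta method, the same comparisons apply to linear combinations of values of $A$ itself.

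### 3.2 Unbiased sample means

The class (4) has an intrinsic description.

**Theorem 3.1** *Let $G$ be a Borel function on $(0,\infty)^2$ such that, under every $P_A$, the variable $G(X,Y)$ has finite variance and mean $\Lambda(A)$. Then there exist $f_1,f_2\in\mathcal L$ with mean zero such that, almost surely under every $P_A$,*

$$G(X,Y)=h_\Lambda(D)+f_1(X)+f_2(Y).$$

Thus $v_\infty/n$ is the infimum of the variances at $A$ of all such sample means, including those tailored to the true $A$.

## 4 Lower bounds for the variance

### 4.1 Arbitrary corrections

Infima of variance ratios below are taken over cases with $v_1>0$.

**Theorem 4.1** *For every Pickands dependence function $A$ and every linear functional $\Lambda$,*

$$\kappa v_1\le v_\infty\le v_2\le v_1 .$$

*For $A\equiv1$, we have $\inf_\Lambda v_\infty/v_1=\inf_\Lambda v_\infty/v_2=\kappa$.*

For unknown continuous margins, let $v_{\mathrm r}$ be the asymptotic variance of the estimator of $\Lambda(A)$ obtained from the rank-based CFG estimator of Genest and Segers (2009).

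**Corollary 4.2** *If $A$ is twice continuously differentiable, then $v_{\mathrm r}\ge\kappa v_1\ge\kappa v_2$ for every $\Lambda$. For $A\equiv1$, we have $v_{\mathrm r}=v_\infty$, and so $\inf_\Lambda v_{\mathrm r}/v_2=\kappa$.*

Smoothness is needed here only to apply their limit theorem.

### 4.2 Endpoint corrections

The control variates $\log X$ and $\log Y$ arise from the constraints $A(0)=A(1)=1$. The gain from using them separately is much more limited.

**Theorem 4.3** *The equation*

$$\frac{\pi^2}{6}s(1-s)=\frac13-\int_0^1(x-s\operatorname{artanh}x)_+^2\,dx \tag{5}$$

*has a unique solution $s=\kappa_2$ in $(0,1)$, and $\inf_{A,\Lambda}v_2/v_1=\kappa_2$.*

Numerically, $\kappa_2\approx0.724$.

### 4.3 Arbitrary estimators

For maxima over finite blocks, (1) is usually only an approximation. For any law $P$ with standard exponential margins, define the *CFG functional* $\Lambda(P)=\mathrm E_P[h_\Lambda(D)]$. It is the common mean of the estimators (4) under $P$, and $\Lambda(P_A)=\Lambda(A)$.

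Let $\mathcal P_n(M)$ be the set of such laws $P$ with $P\ll P_A$ and $|dP/dP_A-1|\le Mn^{-1/2}$. Put

$$R_n(M)=\inf_{\hat\Lambda_n}\ \sup_{P\in\mathcal P_n(M)}n\,\mathrm E_P\big[\{\hat\Lambda_n-\Lambda(P)\}^2\big],$$

where the infimum is over all estimators based on $n$ independent observations.

**Theorem 4.4** *For every Pickands dependence function $A$ and every linear functional $\Lambda$,*

$$\kappa v_1\le\lim_{M\to\infty}\liminf_{n\to\infty}R_n(M)\le\lim_{M\to\infty}\limsup_{n\to\infty}R_n(M)\le v_\infty .$$

Over these neighborhoods, therefore, no estimator improves on the optimally weighted CFG estimator by more than a factor $1/\kappa$. By Theorem 4.1, this constant is again best possible.

### 4.4 Special case: independence

Let $A\equiv1$ and $\Lambda(A)=\log A(t)$, and let $L_2(x)=\sum_{k\ge1}x^k/k^2$. Section 5.2 of Segers (2004) and Corollary 3.4 of Genest and Segers (2009) give

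$$\begin{aligned}
v_2&=L_2(1)-\frac{\{L_2(1)-L_2(t)\}^2+\{L_2(1)-L_2(1-t)\}^2}{L_2(1)},\\
v_\infty=v_{\mathrm r}&=2L_2(-1)-2L_2(t-1)-2L_2(-t).
\end{aligned}$$

As $t\downarrow0$, we have $v_2\sim2t$ and $v_\infty\sim2(1-\log2)t$. For single values, the infimum of $v_\infty/v_2$ over $A$ and $t$ thus lies between $1-\pi/4\approx0.215$ and $1-\log2\approx0.307$. We have not determined its exact value.

## 5 Proofs

### 5.1 Proofs for Section 2

#### Proof of Lemma 2.1

Start from $q$. Since $\Pr[Z>z\mid U=u]=\{1+q(u)z\}e^{-z}$, differentiation in $u$ verifies that

$$\Pr[X>x,U>u]=(1-u)\exp\{-xe^{\alpha(u)}\},\qquad \Pr[Y>y,U\le u]=u\exp\{-ye^{\beta(u)}\}.$$

In particular, both margins are standard exponential. Put $u_0=\Pr[T(U)\le\log(y/x)]$. Then $\Pr[X>x,Y>y]$ is the sum of the two displayed probabilities at $u=u_0$. If $0<u_0<1$, continuity of $T$ gives $xe^{\alpha(u_0)}=ye^{\beta(u_0)}$, and the sum is $\exp\{-xe^{\alpha(u_0)}\}$. If $u_0=0$ or $u_0=1$, it is $e^{-x}$ or $e^{-y}$. The logarithm of the survivor function is thus homogeneous of degree one, so the law is of the form (1).

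Conversely, start from $A$, with right-hand derivative $A'$. The distribution function of $D$ is

$$F(s)=w+w(1-w)\frac{A'(w)}{A(w)},\qquad w=\frac{e^s}{1+e^s};$$

see Ghoudi *et al.* (1998) or Segers (2004, equation (12)). In particular, $F$ determines $A$. Moreover,

$$e^{-s}\frac{F(s)}{1-F(s)}=\frac{A(w)+(1-w)A'(w)}{A(w)-wA'(w)}\in[0,\infty].$$

By convexity, the numerator is non-decreasing and the denominator non-increasing. Hence $\operatorname{logit}F(s)-s$ is non-decreasing, and the quantile function satisfies

$$0\le F^{-1}(v)-F^{-1}(u)\le\operatorname{logit}v-\operatorname{logit}u,\qquad 0<u<v<1.$$

So $F^{-1}$ is locally absolutely continuous, with derivative $q/m$ for some $0\le q\le1$. The function $T$ built from this $q$ differs from $F^{-1}$ by a constant. Both integrate to zero, since $\mathrm E[\log X]=\mathrm E[\log Y]$ in both models. Therefore $T=F^{-1}$, and the pair (2) has law $P_A$. □

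#### Two auxiliary lemmas

To prove Theorem 2.2 we construct a variable $k$ that is orthogonal to all functions of either margin and has a prescribed conditional mean given $U$. Its dependence on $Z$ goes through the following function. Put $K=1/\kappa$ and $c=\Gamma(3/2)=\sqrt\pi/2$, and define

$$\omega(z)=\frac K2\,z^{1/2}\int_z^\infty(s^{1/2}-c)e^{-s}\,ds,\qquad z>0.$$

Write $\dot f(z)=zf'(z)$ and $\sigma=\ddot\omega-\dot\omega$. Then

$$\rho(z):=\omega(z)-2\dot\omega(z)=Kz^2e^{-z}(1-cz^{-1/2}). \tag{6}$$

The integral defining $\omega$ vanishes at $z=0$. Hence $\omega$, $\dot\omega$ and $\ddot\omega$ are $O(z^{3/2})$ at zero and $O(z^3e^{-z})$ at infinity. They have finite norms for the inner products

$$\langle f_1,f_2\rangle_j=\int_0^\infty f_1(z)f_2(z)z^{-j-1}e^z\,dz,\qquad j=0,1,2.$$

For $f\in\{\omega,\dot\omega\}$ and $j\in\{1,2\}$, integration by parts gives

$$2\langle\dot f,f\rangle_j=j\|f\|_j^2-\|f\|_{j-1}^2. \tag{7}$$

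Put $N_j=\|\omega\|_j^2$ and $d=N_2-N_1$, and let

$$C_1=-2\langle\sigma,\omega\rangle_2,\qquad C_0=C_1+N_0-N_1,\qquad C_2=\|\sigma\|_2^2-\|\dot\omega\|_1^2 .$$

**Lemma 5.1** *We have $\int_0^\infty\omega(z)\,dz/z=1$, $\|\rho\|_2^2=K$ and $\langle\omega,\rho\rangle_2=-d$. Moreover, $K=4.659\ldots$, $d=0.573\ldots$, and*

$$1\le N_1<1.16,\qquad 0<C_0<1.55,\qquad C_1>0,\qquad C_2<2.1 .$$

*Proof.* Let $\hat\omega(s)=\int_0^\infty z^{s-1}\omega(z)\,dz$ for $s>-3/2$. By (6),

$$(1+2s)\hat\omega(s)=K\{\Gamma(2+s)-c\,\Gamma(3/2+s)\}.$$

Using l'Hôpital's rule at $s=-1/2$, we obtain

$$\hat\omega(-\tfrac12)=Kc(1-\log2),\qquad \hat\omega(0)=1,\qquad \hat\omega(\tfrac12)=\frac{Kc}4,\qquad \hat\omega(1)=K\left(\frac23-\frac\pi8\right).$$

By (7), $\langle\omega,\rho\rangle_2=-d$ and $\langle\omega,\rho\rangle_1=N_0$. Evaluating these inner products with (6) gives

$$\begin{aligned}
d&=K\{c\,\hat\omega(-\tfrac12)-1\}=K^2\{\tfrac\pi4(2-\log2)-1\}=0.573\ldots,\\
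N_0&=K\{\hat\omega(1)-c\,\hat\omega(\tfrac12)\}=K^2(\tfrac23-\tfrac{3\pi}{16})=1.685\ldots
\end{aligned}$$

Gamma integrals give $\|\rho\|_2^2=K$ and $\|\rho\|_1^2=2K$. Consequently $\|\dot\omega\|_1^2=(N_1-2N_0+2K)/4$.

To bound $N_1$, use the Poincaré inequality of the Laguerre operator: $\operatorname{Var}f(X)\le\mathrm E[Xf'(X)^2]$ for standard exponential $X$. The function $f(z)=\omega(z)e^z/z$ has mean $1$ and second moment $N_1$. Therefore

$$0\le N_1-1\le\left\|z\omega-\tfrac12\omega-\tfrac12\rho\right\|_2^2=N_0+\frac{N_2+K}4-N_1-N_0-\frac d2=\frac{K-d-3N_1}4 .$$

It follows that $1\le N_1\le(4+K-d)/7<1.16$.

Finally, $\sigma=\tau-\omega/4$, where

$$\tau=\frac\rho4-\frac{\dot\rho}2=\frac K2z^2e^{-z}\left\{z-\frac32+c(z^{-1/2}-z^{1/2})\right\}.$$

Gamma integrals and the values of $\hat\omega$ yield

$$\|\tau\|_2^2=K^2\left(\frac9{16}-\frac\pi8\right)<3.69,\qquad 2\langle\tau,\omega\rangle_2=N_0+d-\frac K2 .$$

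Hence

$$C_1=\frac{K-d+N_1}2-N_0,\qquad C_0=\frac{K-d-N_1}2,\qquad C_2=\|\tau\|_2^2+\frac{N_0}4-\frac{3K}8-\frac{3(N_1+d)}{16},$$

and the stated bounds follow. □

Now fix $q$, and let $h$ be a bounded measurable function on $(0,1)$ with $\int h=\int hT=0$. Integrals without limits are over $(0,1)$. Define

$$H(u)=\int_0^uh,\qquad r=\frac Hm,\qquad g(u)=\int_0^uqr,\qquad \eta=h-\frac12m'r. \tag{8}$$

These functions are bounded, since $H(0)=H(1)=0$. As $T$ grows at most logarithmically at the endpoints, $g(1)=\int HT'=-\int hT=0$. Thus $g$ also vanishes at both endpoints.

**Lemma 5.2** *With the notation in (8), $\int g^2\le\frac23\int\eta^2+\frac{13}6\int mr^2$.*

*Proof.* Substitute $u=\sin^2(\theta/2)$ for $0<\theta<\pi$, so that $du=\frac12\sin\theta\,d\theta=m^{1/2}d\theta$. With $y=m^{1/2}r$, we have $dg/d\theta=qy$ and $dy/d\theta=\eta$. Wirtinger's inequality gives

$$\int g^2\,du\le\frac12\int_0^\pi g^2\,d\theta\le\frac12\int_0^\pi y^2\,d\theta .$$

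The derivative of $y^2\sin\theta\cos\theta$ integrates to zero over $(0,\pi)$. Hence

$$\frac12\int_0^\pi y^2\,d\theta=\int(2y^2\sin\theta-2y\eta\cos\theta)\,du\le\int\left\{\frac23\eta^2+\left(2\sin\theta+\frac32\cos^2\theta\right)y^2\right\}du .$$

The coefficient of $y^2=mr^2$ is at most $13/6$. □

#### Proof of Theorem 2.2

Use the representation (2). Subtract from $h(D)$ its linear regression on $D$, absorbing the multiple of $D$ into $f_1$ and $f_2$. It then suffices to prove

$$\operatorname{Var}\{h(U)+f_1(X)+f_2(Y)\}\ge\kappa\int h^2 \tag{9}$$

for $h\in L^2(0,1)$ with $\int h=\int hT=0$. These functions form a closed subspace of finite codimension, in which the bounded ones are dense. So assume that $h$ is bounded, and use (8). Define

$$k=\begin{cases}\dfrac{h\omega-m'r\dot\omega-g\sigma}{Z^2e^{-Z}}&\text{if }B=1,\\[2ex]\dfrac{h\omega+g\dot\omega}{Ze^{-Z}}&\text{if }B=0,\end{cases} \tag{10}$$

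where $h,m',r,g$ are evaluated at $U$ and $\omega,\dot\omega,\sigma$ at $Z$. This variable is square integrable. We show that

$$\mathrm E[k\mid U]=h(U),\qquad \mathrm E[k\mid X]=\mathrm E[k\mid Y]=0,\qquad \mathrm E[k^2]\le K\int h^2. \tag{11}$$

The covariance of $k$ with the variable in (9) then equals $\int h^2$, and (9) follows from the Cauchy-Schwarz inequality.

*Conditional means.* For bounded measurable $\psi$,

$$\mathrm E[k\,\psi(U,Z)]=\int_0^1\!\!\int_0^\infty\psi(u,z)\mu(u,z)\,\frac{dz}z\,du,\qquad \mu=h\omega+g\dot\omega-qm'r\dot\omega-qg\ddot\omega .$$

With respect to $dz/z$, the function $\omega$ integrates to one, while $\dot\omega$ and $\ddot\omega$ integrate to zero. This gives the first identity in (11).

Next, use $H'=h$, $g'=qr$, $\alpha'=q/(1-u)$ and $\beta'=-q/u$. For fixed $x,y>0$ and almost every $u$,

$$\begin{aligned}
\mu(u,xe^{\alpha(u)})&=\frac d{du}\left\{H(u)\,\omega(xe^{\alpha(u)})-(1-u)g(u)\,\dot\omega(xe^{\alpha(u)})\right\},\\
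\mu(u,ye^{\beta(u)})&=\frac d{du}\left\{H(u)\,\omega(ye^{\beta(u)})+u\,g(u)\,\dot\omega(ye^{\beta(u)})\right\}.
\end{aligned} \tag{12}$$

Both expressions in braces vanish as $u\to0$ and as $u\to1$. The substitution $z=xe^{\alpha(u)}$ and Fubini's theorem give $\mathrm E[kf(X)]=0$ for every bounded $f$. The same argument applies to $Y$.

*Second moment.* By (10), $\mathrm E[k^2]=\int\{qJ_1+(1-q)J_0\}$, where

$$J_1=\|h\omega-m'r\dot\omega-g\sigma\|_2^2,\qquad J_0=\|h\omega+g\dot\omega\|_1^2 .$$

Observe that $h\omega-m'r\dot\omega=\eta\omega+\frac12m'r\rho$. By (7), $2\langle\sigma,\dot\omega\rangle_2=-\|\dot\omega\|_1^2$ and $2\langle\dot\omega,\omega\rangle_1=N_1-N_0$. Therefore

$$\begin{aligned}
J_1&=N_2\eta^2-d\,\eta m'r+\tfrac K4(m'r)^2+C_1gh-\|\dot\omega\|_1^2\,m'rg+\|\sigma\|_2^2\,g^2,\\
J_0&=N_1h^2+(N_1-N_0)gh+\|\dot\omega\|_1^2\,g^2 .
\end{aligned}$$

Each of the following three functions integrates to zero over $(0,1)$:

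$$\begin{aligned}
\Phi_1&=\tfrac12(m'mr^2)'=\eta m'r-mr^2,\\
\Phi_2&=(gH)'=gh+qmr^2,\\
\Phi_3&=\tfrac12(m'g^2)'=qm'rg-g^2 .
\end{aligned}$$

Add $(K+d)\Phi_1-C_1\Phi_2+\|\dot\omega\|_1^2\Phi_3$ to the integrand and use $m'r=2(h-\eta)$. The result is

$$\mathrm E[k^2]-K\int h^2=\int\{qI_1+(1-q)I_0\},$$

with

$$\begin{aligned}
I_1&=-(K-N_2)\eta^2-(K+d+C_1)mr^2+C_2g^2,\\
I_0&=-(K-N_1)h^2+2(K+d)\eta(h-\eta)-(K+d)mr^2-C_0gh .
\end{aligned}$$

We claim that, pointwise,

$$I_0\vee I_1\le2.1\,g^2-1.8\,\eta^2-5.2\,mr^2. \tag{13}$$

Lemma 5.1 gives $5.2<K+d<5.24$ and $K-N_2>2.9$, which settles $I_1$. For $I_0$, note that $C_0|gh|\le2.1\,g^2+0.29\,h^2$ and $K-N_1-0.29>3.2$. Completing the square in $h$ gives

$$-3.2\,h^2+2(K+d)\eta(h-\eta)\le\left(\frac{5.24^2}{3.2}-10.4\right)\eta^2\le-1.8\,\eta^2 .$$

This proves (13). By Lemma 5.2, $2.1\int g^2\le1.4\int\eta^2+4.55\int mr^2$. The right-hand side of (13) thus has a non-positive integral, and (11) is proved.

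*Optimality.* We use power functions near the border of square integrability, as in the classical Hardy and Hilbert inequalities (Hardy, Littlewood, and Pólya 1952, Chapter IX). Let $A\equiv1$. Then $W=Y/(X+Y)$ is a uniformly distributed function of $D$, and it is independent of $Z=X+Y$, which has density $ze^{-z}$. As $\lambda\uparrow1/2$,

$$(1-2\lambda)\,\mathrm E[(W^{-\lambda}-cY^{-\lambda})^2]=1-2c\,\Gamma(2-\lambda)+c^2\,\Gamma(2-2\lambda)\to1-c^2=\kappa. \tag{14}$$

The variables $W^{-\lambda}$ remain bounded in $L^{3/2}$. By Hölder's inequality, their projections on the span of $1$, $\log X$ and $\log Y$ remain bounded in $L^2$. Since $\mathrm E[W^{-2\lambda}]=1/(1-2\lambda)$,

$$(1-2\lambda)\min_{a,b}\operatorname{Var}(W^{-\lambda}+a\log X+b\log Y)\to1. \tag{15}$$

Restricting the minimum to $a=-b$ can only increase it. So (14) and (15) exclude any constant larger than $\kappa$ in (3). □

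### 5.2 Proofs for Section 3

#### Proof of Theorem 3.1

Let $f_1(X)$ and $f_2(Y)$ be the conditional means of $G(X,Y)-h_\Lambda(D)$ given $X$ and given $Y$, computed under the independence law $P_1$. They belong to $\mathcal L$ and have mean zero. The function

$$G_0(x,y)=G(x,y)-h_\Lambda(\log(y/x))-f_1(x)-f_2(y)$$

has mean zero under every $P_A$, and both of its conditional means vanish under $P_1$. We must show that it vanishes almost surely under every $P_A$.

Fix $0<t<1$ and $0<\varepsilon<t\wedge(1-t)$. The Marshall-Olkin survivor function

$$S(x,y)=\exp\left\{-x-y+\varepsilon\left(\frac x{1-t}\wedge\frac yt\right)\right\}$$

is of the form (1). Call its law $P$. For $a>0$, let $\mu_a(dx)=e^{-x}\mathbf 1(x>a)\,dx-e^{-a}\delta_a(dx)$, so that $\mu_a([x,\infty))=e^{-x}\mathbf 1(x>a)$. Comparing survivor functions shows that

$$P=P_1+\int_0^\infty\varepsilon e^{\varepsilon z}\,\mu_{(1-t)z}\otimes\mu_{tz}\,dz. \tag{16}$$

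Expand the product into four terms and integrate each over $z$. Three of the resulting measures have Lebesgue densities bounded in absolute value by $S$. The fourth is the singular part of $P$. The absolutely continuous part of $P$ has density at least $\{1-\varepsilon/(t\wedge(1-t))\}S$. Hence $G_0$ is absolutely integrable against all four, and Fubini's theorem applies in (16).

Define $Vf(x)=f(x)-\int_0^\infty f(x+s)e^{-s}\,ds$, so that $\int f\,d\mu_a=-e^{-a}Vf(a)$. This is the operator of Efron and Johnstone (1990) for the exponential law. Integrating $G_0$ in (16) gives

$$\int_0^\infty e^{-(1-\varepsilon)z}\,(V\otimes V)G_0((1-t)z,tz)\,dz=0$$

for all $\varepsilon$ in an interval. By uniqueness of Laplace transforms, for every $t$,

$$(V\otimes V)G_0((1-t)z,tz)=0\qquad\text{for almost every }z. \tag{17}$$

In particular, $(V\otimes V)G_0=0$ Lebesgue-almost everywhere.

The operator $V$ is bounded on $\mathcal L$, by Minkowski's inequality. It annihilates constants and maps the Laguerre polynomial of degree $j\ge1$ to that of degree $j-1$. In the Laguerre expansion of $G_0\in L^2(P_1)$, all coefficients with two positive indices therefore vanish. The remaining coefficients vanish because the conditional means do. Thus $G_0=0$ Lebesgue-almost everywhere.

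Return to (17) with $t$ fixed. The three terms that involve an integral of $G_0$ now vanish for almost every $z$, and hence so does $G_0((1-t)z,tz)$. So $G_0$ vanishes almost everywhere on every ray. In (2), the pair $(X,Y)$ given $U$ has a density along a ray, and the conclusion follows. □

### 5.3 Proofs for Section 4

We use the following fact twice. Up to a constant, $h_t(D)=(\operatorname{logit}t-D)_+$. Linear combinations of these functions include all continuous, piecewise linear functions of $D$ with compact support and finitely many knots. For every $A$, the variables $h_\Lambda(D)$ are therefore dense, modulo constants, among the square-integrable functions of $D$.

#### Proof of Theorem 4.1

The first inequality is Theorem 2.2, and the other two hold by definition. For $A\equiv1$, fix $\lambda<1/2$ and approximate $W^{-\lambda}$ in $L^2$, modulo constants, by variables $h_\Lambda(D)$. Take $f_1=0$ and $f_2(y)=-cy^{-\lambda}$. Letting $\lambda\uparrow1/2$ in (14) and (15) gives $\inf_\Lambda v_\infty/v_2\le\kappa$. Since $\kappa\le v_\infty/v_1\le v_\infty/v_2$, both infima equal $\kappa$. □

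#### Proof of Corollary 4.2

Let $C$ be the copula and $\hat A_n^{\mathrm r}$ the rank-based estimator. By Theorem 3.2 and equation (3.6) of Genest and Segers (2009), $n^{1/2}(\log\hat A_n^{\mathrm r}-\log A)$ converges to a centered Gaussian process. On $(0,1)$, its covariance function is that of

$$\begin{aligned}
-\log\xi(t)&+\int_0^\infty\partial_1C\cdot\{\mathbf 1(X>(1-t)z)-e^{-(1-t)z}\}\frac{dz}z\\
&+\int_0^\infty\partial_2C\cdot\{\mathbf 1(Y>tz)-e^{-tz}\}\frac{dz}z,
\end{aligned}$$

with the partial derivatives evaluated at $(e^{-(1-t)z},e^{-tz})$. These derivatives lie in $[0,1]$. The two integrals are therefore bounded in absolute value by a constant plus $|\log X|$ and a constant plus $|\log Y|$, respectively. Since $-\log\xi(t)=h_t(D)-\log X$, we obtain $v_{\mathrm r}\ge v_\infty$.

For $A\equiv1$, the displayed variable equals, after centering,

$$-\int_0^\infty\{\mathbf 1(X>(1-t)z)-e^{-(1-t)z}\}\{\mathbf 1(Y>tz)-e^{-tz}\}\frac{dz}z .$$

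This is orthogonal to every $f_1(X)+f_2(Y)$, so $v_{\mathrm r}=v_\infty$. Now apply Theorem 4.1. □

#### Proof of Theorem 4.3

Put $\zeta=\pi^2/6$ and $L=(\log X+\log Y)/2$. As $\log X$ and $\log Y$ both have variance $\zeta$,

$$\operatorname{Cov}(L,D)=0,\qquad \operatorname{Var}L=\zeta-\frac14\int T^2 .$$

In (2), the variable $\log Z$ has conditional mean $B-\gamma$ and conditional variance $\zeta-B$ given $(U,B)$, where $\gamma$ is Euler's constant. Hence $\operatorname{Var}(L\mid U)=\zeta-q(U)^2$. In particular, $\operatorname{Var}L\ge\zeta-1>0$.

Let $h^*$ be the residual of $h_\Lambda(D)$ after linear regression on $D$. Then $v_2=v_1-\operatorname{Cov}(h^*,L)^2/\operatorname{Var}L$. Since $h^*$ is a function of $U$, the Cauchy-Schwarz inequality gives

$$\frac{v_2}{v_1}\ge1-\frac{\operatorname{Var}\mathrm E[L\mid U]}{\operatorname{Var}L}=\frac{\zeta-\int q^2}{\zeta-\frac14\int T^2}\ge\frac{\zeta-\int q}{\zeta-\frac14\int T^2}=:Q(q). \tag{18}$$

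To minimize $Q$, fix $0<s<1$ and write $x=2u-1$. Since $\int q=\int mT'=\int xT\,du$,

$$\int q-\frac s4\int T^2=\frac1s\left\{\frac13-\int\left(x-\frac s2T\right)^2du\right\}. \tag{19}$$

The admissible functions $T$ are those with mean zero and $0\le T'\le1/m$. They form a convex set. Both this set and the concave functional (19) are invariant under $T(u)\mapsto-T(1-u)$. In maximizing (19), we may thus assume that $T$ is odd in $x$, in which case $|T|\le2\operatorname{artanh}|x|$. Under this constraint, the pointwise optimum is

$$T_s=2\operatorname{sign}(x)\{\operatorname{artanh}|x|\wedge(|x|/s)\}.$$

By convexity of $\operatorname{artanh}$ on $[0,1)$, the function $q_s=mT_s'$ takes values in $[0,1]$, so $T_s$ is admissible. We conclude that

$$\min_q\left\{\zeta-\int q-s\operatorname{Var}L\right\}=\zeta(1-s)-\frac1s\left\{\frac13-\int_0^1(x-s\operatorname{artanh}x)_+^2\,dx\right\}.$$

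The left-hand side is continuous and strictly decreasing in $s$, because $\zeta-1\le\operatorname{Var}L\le\zeta$. It is positive for small $s$. It is negative for $s$ near $1$, since $Q(1)=2-12/\pi^2<1$. Hence (5) has a unique solution $\kappa_2$ in $(0,1)$, and $\min Q=Q(q_{\kappa_2})=\kappa_2$.

It remains to approach equality in (18). Choose step functions $q^{(j)}$ with values in $\{0,1\}$ that converge weakly in $L^2(0,1)$ to $q_{\kappa_2}$. For instance, take the indicator of a union of intervals, one in each cell of the grid of mesh $1/j$, with lengths equal to the integrals of $q_{\kappa_2}$ over the cells. The corresponding functions $T$ converge pointwise and are dominated by $-\log m$. Thus $Q(q^{(j)})\to\kappa_2$.

For such a step function, $T$ is strictly increasing where $q=1$, while $q$, $\alpha$ and $\beta$ are constant on each interval where $q=0$. It follows that

$$\mathrm E[L\mid U]=q(U)-\gamma-\tfrac12\{\alpha(U)+\beta(U)\}$$

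is almost surely a function of $D$. It is uncorrelated with $D$, and it is non-constant once $Q(q^{(j)})<1$. With this function in place of $h_\Lambda(D)$, both inequalities in (18) become equalities. Approximating it by variables $h_\Lambda(D)$ completes the proof. □

#### Proof of Theorem 4.4

The estimator (4) is unbiased under every $P\in\mathcal P_n(M)$. Its variance under $P$ is at most $1+Mn^{-1/2}$ times its variance under $P_A$. This gives the upper bound.

For the lower bound, assume $v_1>0$ and fix $0<\varepsilon<\kappa v_1$. Write $h^*(U)$ for the residual of $h_\Lambda(D)$ after linear regression on $D$. Choose a bounded $h$ with $\int h=\int hT=0$ that is close to $h^*$ in $L^2$. By (11), the variable $k$ in (10) satisfies $\mathrm E[k\,h_\Lambda(D)]=\int hh^*$. If the approximation is close enough, then

$$\mathrm E[k\mid X]=\mathrm E[k\mid Y]=0,\qquad \frac{(\mathrm E[k\,h_\Lambda(D)])^2}{\mathrm E[k^2]}>\kappa v_1-\varepsilon. \tag{20}$$

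We can arrange (20) with $k$ a bounded function of $(X,Y)$. To this end, replace $\omega(z)$ in (10) by $\omega(z)\chi(j^{-1}\log z)$, and change $\dot\omega$ and $\sigma$ accordingly. Here $\chi$ is smooth, has compact support, and equals one near zero. The resulting variables are bounded, and they converge to $k$ in $L^2$ as $j\to\infty$ by dominated convergence. The identities (12) do not depend on the particular choice of $\omega$, so (20) remains valid for large $j$. Taking the conditional expectation given $(X,Y)$ preserves boundedness and (20).

For $|s|\le Mn^{-1/2}/\|k\|_\infty$ and large $n$, the measures $dP^{(s)}=(1+sk)\,dP_A$ belong to $\mathcal P_n(M)$. Along this family,

$$\Lambda(P^{(s)})=\Lambda(A)+s\,\mathrm E[k\,h_\Lambda(D)],$$

and the Fisher information is $\mathrm E[k^2/(1+sk)]=\mathrm E[k^2]+o(1)$, uniformly in $s$. Put the squared-cosine prior on this range of $s$. Its information is $n\pi^2\|k\|_\infty^2/M^2$. By the van Trees inequality (Gill and Levit 1995), the Bayes risk for $s$ is at least the reciprocal of the sum of the prior information and the average information in the sample. Hence

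$$\liminf_{n\to\infty}R_n(M)\ge\frac{(\mathrm E[k\,h_\Lambda(D)])^2}{\mathrm E[k^2]+\pi^2\|k\|_\infty^2/M^2}.$$

Let $M\to\infty$ and then $\varepsilon\downarrow0$. □
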